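\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\tell}{\tilde{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{On the step size of SGD under non-linear coordinate transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interpolation regime, SGD on convex losses converges exponentially with a step size that does not depend on the condition number $\kappa$. After a non-linear change of coordinates, the guarantee supplied by the Polyak-{\L}ojasiewicz condition requires a step size $\kappa$ times smaller, however close the transformation is to an isometry. In this note we determine what a transformation of distortion $\delta$ actually costs. Up to absolute constants, its worst-case effect on the step size is that of dividing the batch size by $1+\kappa\omega^2$. Here $\omega=\delta$ if the Jacobian is close to the identity, $\omega=\delta\log(1/\delta)$ if it is only close to orthogonal, and $\omega=\delta\log^2(1/\delta)$ if the transformation may also be over-parametrized. We prove matching upper and lower bounds in all three cases, including the logarithms.
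\end{abstract}

\section{Introduction}

Many non-convex learning problems are convex problems written in other coordinates. Gradient descent tolerates this well: a well-conditioned transformation that keeps the loss smooth preserves the Polyak-{\L}ojasiewicz (PL) condition, and with it the order of the exponential rate~\cite{Polyak,KNS}. For stochastic gradient descent (SGD) the picture is less clear.

Consider $\beta$-smooth convex losses $\tell_i\ge0$ with a common zero, whose average is $\lambda$-smooth and $\alpha$-strongly convex, and put $\kappa=\lambda/\alpha$. Bassily, Belkin and Ma~\cite{BBM} give two results on SGD for the transformed losses $\tell_i(\Phi(\cdot))$. If $\Phi$ is linear with norm of order one, a step size of order $1/\beta$ works, as in the convex case~\cite{MBB}. If $\Phi$ is non-linear and the squared singular values of its Jacobian $J_\Phi$ lie in $[1-\delta,1+\delta]$, they use the PL condition and obtain a step size of order $1/(\kappa\beta)$. The second result does not approach the first as $\delta\to0$. This suggests a question: \emph{how non-linear can a transformation be before SGD loses its large step size, and how quickly is it lost?}

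The purpose of this note is to answer this question. We show that the largest step size with a convergence guarantee at batch size $m$ is, up to absolute constants,
\begin{equation}\label{eq:step}
\eta_\nu(m)=\frac{m}{\lambda m+\beta\,(1+\kappa\,\omega_\nu^2)},
\qquad \omega_\nu=\delta\log^{\nu}(1/\delta).
\end{equation}
The exponent $\nu$ depends on what is known about $\Phi:\re^k\to\re^d$.
\begin{center}
\begin{tabular}{clc}
\hline
$\nu$ & hypothesis & largest order of $\delta$ that costs only a constant factor\\
\hline
$0$ & $J_\Phi\approx I$ & $1/\sqrt{\kappa}$\\
$1$ & $J_\Phi J_\Phi^T\approx I$, $k=d$ & $1/(\sqrt{\kappa}\log\kappa)$\\
$2$ & $J_\Phi J_\Phi^T\approx I$, $k\ge d$ & $1/(\sqrt{\kappa}\log^2\kappa)$\\
\hline
\end{tabular}
\end{center}
We point out some consequences.
\begin{description}
\item[\normalfont\it Critical batch size.] The step size grows linearly in $m$ until $m$ is of order $(\beta/\lambda)(1+\kappa\omega_\nu^2)$. The parametrization alone can thus move this point from the convex value $\beta/\lambda$ up to $\kappa\beta/\lambda$.

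\item[\normalfont\it Nearly constant kernels.] Suppose the tangent kernel $J_FJ_F^T$ of a model $F$ lies between $(1-\delta)K_0$ and $(1+\delta)K_0$ everywhere, with $K_0\succ0$. Then $\Phi=K_0^{-1/2}F$ belongs to the last row of the table. Below that threshold, SGD enjoys the step size of the kernel machine with kernel $K_0$. The Jacobian itself need not be close to any fixed matrix.

\item[\normalfont\it The price of rotation and of extra parameters.] A nearly orthogonal Jacobian can turn by an angle of order $\delta$ each time the scale is halved, which accounts for one logarithm. With extra parameters its row space can also tilt. Tilting it around a loop produces a rotation proportional to the enclosed area, which accounts for the other.
\end{description}

\noindent{\bf Technical contributions:}
In Section~\ref{sec:upper} we prove exponential convergence with a step size of order~\eqref{eq:step}. The transformed empirical loss is assumed smooth, but no second derivatives of $\Phi$ are needed. The main point is that proximal steps commute with $\Phi$ up to a relative error $O(\delta\log(1/\delta))$ in any dimension. In Section~\ref{sec:schedules} we construct a near-identity transformation for which SGD needs $\Omega(\delta^2\kappa\beta/\alpha)$ gradients, even with adaptively chosen batch sizes and step sizes up to $4/\lambda$. In Section~\ref{sec:lower} we show that~\eqref{eq:step} is optimal for each $\nu$. As in~\cite{BBM}, the hypotheses are global and the guarantees are uniform in the dimension and the number of examples. The lower bounds refer to guarantees of this kind.

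\paragraph{Examples and Related Work:}
Losses that become convex after a change of variables occur in control, reinforcement learning and revenue management~\cite{FHH}. Moreover, every $C^\infty$ globally PL function on Euclidean space is a least squares objective up to a diffeomorphism~\cite{BCR}. Fatkhullin, He and Hu~\cite{FHH} analyze SGD under such hidden convexity. Their noise term is quadratic in $1/\alpha$, as in the PL analyses~\cite{BBM,KR}, and remains so as the map approaches an isometry. The closest positive result is due to Liu, Drusvyatskiy, Belkin, Davis and Ma~\cite{Aiming}. They recover the large step size under an ``aiming'' condition, which they verify locally for models with a nearly constant Jacobian. We do not assume that the gradient aims at the minimizers. Ghai, Lu and Hazan~\cite{GLH} and Barakat et al.~\cite{Barakat} treat transformations that induce a Hessian metric. The latter also prove linear regret without that hypothesis, against adversarial losses. To the best of our knowledge, neither side of~\eqref{eq:step} was known as a function of $\delta$.

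Several tools are borrowed. Moreau envelopes serve as Lyapunov functions in~\cite{DD,FHH}. The logarithmic rotation of bi-Lipschitz maps goes back to John~\cite{John}, and the extremal role of the logarithmic spiral is studied in~\cite{GM}. The lifting property below is the co-Lipschitz property of~\cite{BJLPS}. The scale-by-scale tilting in Section~\ref{sec:lower} is analogous to the logarithmic velocity growth for Hamilton--Jacobi equations in~\cite{KKS}. Noise-induced drift along a valley appears in~\cite{Blanc}, and giving each step its own orthogonal noise direction is a standard device in lower bounds~\cite{DS}.

\section{Exponential Convergence of SGD for Transformed Convex Losses}\label{sec:upper}

Throughout, $0<\delta\le1/3$, $0<2\alpha\le\lambda\le\beta$ and $\kappa=\lambda/\alpha$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ hides only absolute constants. Matrix norms are operator norms. We write $\omega=\omega_\nu$ and note that $\delta\le\omega\le1$.

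\begin{defn}[Type of a transformation]
A $C^1$ map $\Phi:\re^k\to\re^d$ has \emph{type $2$} if $\|J_\Phi J_\Phi^T-I\|\le\delta$ everywhere. It has \emph{type $1$} if in addition $k=d$. It has \emph{type $0$} if $k=d$ and $\|J_\Phi-I\|\le\delta/3$ everywhere, which implies type $1$.
\end{defn}

\paragraph{ERM with transformed losses:}
Let $\tell_1,\dots,\tell_n:\re^d\to[0,\infty)$ be convex and $\beta$-smooth, with average $\tL$. Put $\ell_i=\tell_i\circ\Phi$ and $\cL=\tL\circ\Phi$. We assume that $\tL$ and $\cL$ are $\lambda$-smooth.\footnote{This differs from Claim~1 of~\cite{BBM} in two ways. Smoothness of $\cL$ must be assumed, as $\tL(u)=u^2$ and $\Phi(w)=w+\frac1{10}\sin w$ show. Also, the PL condition is transferred by a lower bound on $J_\Phi J_\Phi^T$ rather than on $J_\Phi^TJ_\Phi$. The two bounds are equivalent when $k=d$.}

\begin{assumption}[Interpolation and growth]\label{as:interp}
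The set $S=\{u:\tL(u)=0\}$ is non-empty, and $\tL(u)\ge\frac\alpha2\dist(u,S)^2$ for all $u$.
\end{assumption}

Let $\cP_\nu$ be the class of all such problems with $\Phi$ of type $\nu$, for arbitrary $n,k,d$. Mini-batch SGD is the iteration
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\frac{\eta}{m}\sum_{j=1}^m\nabla\ell_{i_t^{(j)}}(w_t),
\end{equation}
where the indices are independent and uniform on $\{1,\dots,n\}$.

\begin{theorem}\label{thm:upper}
Let $\nu\in\{0,1,2\}$. For every problem in $\cP_\nu$, every $m\ge1$, every $w_0$ and every $0<\eta\le c\,\eta_\nu(m)$, mini-batch SGD satisfies
\[
\E\,\cL(w_t)\le C\kappa\,(1-c\,\alpha\eta)^t\,\cL(w_0).
\]
\end{theorem}

\begin{proof}
Replace $\Phi$ by $\Phi/\sqrt{1-\delta}$ and $\tell_i(u)$ by $\tell_i(\sqrt{1-\delta}\,u)$. The losses $\ell_i$ are unchanged and the smoothness bounds remain valid. With $\varepsilon=3\delta\le1$ we now have
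\[
I\preceq J_\Phi J_\Phi^T\preceq(1+\varepsilon)I,\qquad \tL(u)\ge\tfrac\alpha3\dist(u,S)^2,
\]
and $\|J_\Phi-I\|\le C\delta$ if $\nu=0$. In particular $\Phi$ is $\sqrt{1+\varepsilon}$-Lipschitz.

Call $\Delta_w(v)=\Phi(w+v)-\Phi(w)$ the \emph{image} of $v$ at $w$, and call $v$ \emph{horizontal} at $w$ if $\|v\|\le\|\Delta_w(v)\|$. Every $q\in\re^d$ is the image of a horizontal vector, which we call a \emph{lift} of $q$. To see this, take $0<\rho<1$ and let $v$ minimize $\|\Delta_w(v)-q\|+\rho\|v\|$. If $e=q-\Delta_w(v)$ were non-zero, moving in the direction $J_\Phi(w+v)^\dagger e$, whose norm is at most $\|e\|$, would decrease this objective. So $e=0$ and $\rho\|v\|\le\|q\|$. Now let $\rho\to1$ and take a limit point.

We need three claims. The first says that $\Phi$ nearly preserves inner products of horizontal vectors of comparable length.

\begin{claim}\label{cl:angle}
If $v,v'$ are horizontal at $w$ with images $q,q'$, then
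\begin{equation}\label{eq:angle}
|\ip{v}{v'}-\ip{q}{q'}|\le5\varepsilon\,(\|q\|^2+\|q'\|^2).
\end{equation}
If $v$ and $v/2$ are both horizontal at $w$, then
\begin{equation}\label{eq:half}
\|\Delta_w(v)-2\Delta_w(v/2)\|\le C\delta\|v\|.
\end{equation}
\end{claim}

Put $E(v,v')=\ip{v}{v'}-\ip{q}{q'}$ and $\Sigma=\|q\|^2+\|q'\|^2$. Polarization, horizontality and the Lipschitz bound give
\[
2E(v,v')\le\|q-q'\|^2-\|v-v'\|^2\le\varepsilon\|q-q'\|^2\le2\varepsilon\Sigma .
\]
Let $\bar v,\bar v'$ be lifts of $-q,-q'$. Then
$\|v+\bar v\|^2=2\|v\|^2+2\|\bar v\|^2-\|v-\bar v\|^2\le4\varepsilon\|q\|^2$, and similarly for $v'+\bar v'$. Hence
\[
E(v,v')+E(\bar v,v')+E(v,\bar v')+E(\bar v,\bar v')=\ip{v+\bar v}{v'+\bar v'}\ge-2\varepsilon\Sigma .
\]
Each term on the left is at most $\varepsilon\Sigma$, which proves~\eqref{eq:angle}. For~\eqref{eq:half}, let $v'$ be a lift of an arbitrary $q'$ with $\|q'\|=\|v\|$. Then
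$\ip{\Delta_w(v)-2\Delta_w(v/2)}{q'}=2E(v/2,v')-E(v,v')\le C\delta\|v\|^2$. This proves the claim.

The three types behave differently when the lengths are not comparable.

\begin{claim}\label{cl:scales}
Let $v,v'$ be horizontal at $w$ with non-zero images $q,q'$. If $2^{-K}\le\|q'\|/\|q\|\le2^K$ for an integer $K\ge1$, then
\[
|\ip{v}{v'}-\ip{q}{q'}|\le C\delta K^{\nu}\,\|q\|\,\|q'\|.
\]
\end{claim}

For $\nu=0$ this follows from $\|\Delta_w(v)-v\|\le C\delta\|v\|$. Otherwise, exchanging the two vectors and decreasing $K$ if necessary, assume $2^{-K}\|q\|\le\|q'\|\le2^{1-K}\|q\|$.

Let $\nu=1$. By Hadamard's theorem, a $C^1$ map of $\re^d$ to itself with uniformly bounded inverse Jacobian is a bijection. So every vector is the lift of its own image, and is therefore horizontal. Applying~\eqref{eq:half} $K$ times gives $\|2^K\Delta_w(2^{-K}v)-q\|\le C\delta K\|q\|$. It remains to apply~\eqref{eq:angle} to $2^{-K}v$ and $v'$.

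Let $\nu=2$. For $0\le j\le K$ choose lifts $v_j$ of $2^{-j}q$ and $v_j'$ of $2^{K-j}q'$, with $v_0=v$ and $v'_K=v'$. Let $a_j$ and $b_j$ be $v_j$ and $v_j'$ divided by the lengths of their images, and put $\rho=\ip{q}{q'}/(\|q\|\|q'\|)$. For $|i-j|\le1$ these lengths are comparable, so~\eqref{eq:angle} gives
\[
\ip{a_i}{a_j}=1+O(\delta),\qquad\ip{b_i}{b_j}=1+O(\delta),\qquad\ip{a_i}{b_j}=\rho+O(\delta).
\]
Thus $\|a_j-a_{j+1}\|$ and $\|b_j-b_{j+1}\|$ are $O(\sqrt\delta)$, while $\ip{a_j-a_{j+1}}{b_j}=O(\delta)$. The claim follows from
\[
\ip{a_0}{b_K}=\ip{a_K}{b_K}+\sum_{j<K}\ip{a_j-a_{j+1}}{b_j}+\sum_{j<K}\ip{a_j-a_{j+1}}{b_K-b_j}=\rho+O(\delta K^2).
\]

Next, we show that proximal steps nearly commute with $\Phi$.

\begin{claim}\label{cl:prox}
Let $F:\re^d\to\re$ be $(1/\tau)$-smooth. Suppose that $w$ is a global minimizer of $z\mapsto F(\Phi(z))+\|z-(w+v)\|^2/(2\tau)$, and put $p=\nabla F(\Phi(w))$. Then $v$ is horizontal at $w$, and
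\[
\|\Delta_w(v)-\tau p\|\le C\omega\|v\|.
\]
\end{claim}

Stationarity gives $v=\tau J_\Phi(w)^Tp$. Hence $\tau\|p\|\le\|v\|$, and we may assume $v\ne0$. We first show that $tv$ is horizontal for every $t\in(0,1]$. If it were not, lifting $-\Delta_w(tv)$ at $w+tv$ would give a point $z$ with $\Phi(z)=\Phi(w)$ and $\|z-(w+tv)\|<t\|v\|$. Then $\|z-(w+v)\|<\|v\|$, contradicting minimality.

For $\nu=0$ the estimate follows from $\|J_\Phi-I\|\le C\delta$. Otherwise, let $v'$ be a lift at $w$ of an arbitrary $q'$ with $\|q'\|=t\|v\|$. By minimality and smoothness,
\[
\ip{v}{v'}-\tfrac12\|v'\|^2\le\tau\big(F(\Phi(w)+q')-F(\Phi(w))\big)\le\tau\ip{p}{q'}+\tfrac12\|q'\|^2 .
\]
Together with~\eqref{eq:angle} for $tv$ and $v'$, this gives $\ip{\Delta_w(tv)/t-\tau p}{q'}\le(C\delta+t)\,t\|v\|^2$. Since $q'$ has an arbitrary direction,
\[
\|\Delta_w(tv)/t-\tau p\|\le(C\delta+t)\|v\|.
\]
Take $t=2^{-K}$ with $K=\lceil\log_2(1/\delta)\rceil$. By~\eqref{eq:half}, $\|\Delta_w(v)-\Delta_w(tv)/t\|\le C\delta K\|v\|$. This proves the claim.

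We can now construct a Lyapunov function. Put $Q=1+\kappa\omega^2$, $\tau=1/Q$ and $D(u)=\frac12\dist(u,S)^2$. The set $S$ is closed and convex, so $D$ is $1$-smooth and $u-\nabla D(u)$ is the projection of $u$ onto $S$. Define
\[
V(w)=\min_z\Big\{D(\Phi(z))+\frac{\|z-w\|^2}{2\tau}\Big\}.
\]
Fix $w$ with $R=\dist(\Phi(w),S)>0$, let $z$ attain the minimum, and write
\[
v=w-z,\quad q=\Phi(w)-\Phi(z),\quad p=\nabla D(\Phi(z)),\quad g=\nabla\cL(w),\quad\tilde g=\nabla\tL(\Phi(w)).
\]
Using the same $z$ at the point $w+h$ shows that
\begin{equation}\label{eq:semiconcave}
V(w+h)\le V(w)+\ip{v/\tau}{h}+\tfrac Q2\|h\|^2\qquad\text{for all }h.
\end{equation}
Since $D(\Phi(z))\le D(\Phi(w))$, we have $\|p\|\le R$. By Claim~\ref{cl:prox} at $z$ and the identity $v=\tau J_\Phi(z)^Tp$,
\[
0<\|v\|\le\|q\|\le2\tau R,\qquad\|q/\tau-p\|\le C\omega R .
\]
(If $v$ were zero, then $p=0$ and $R=0$.) The point $\Phi(w)-q-p$ lies in $S$, so convexity gives $\ip{\tilde g}{p+q}\ge\cL(w)$. As $\|\tilde g\|\le\|g\|$, it follows that $(1+\tau)\ip{\tilde g}{q/\tau}\ge\cL(w)-C\omega R\|g\|$, and hence
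\begin{equation}\label{eq:upstairs}
\ip{\tilde g}{q/\tau}\ge\tfrac12\cL(w)-C\omega R\|g\|.
\end{equation}

We transfer this inequality to the parameter space. Convexity and growth give $\|g\|\ge\|\tilde g\|\ge\cL(w)/R\ge\alpha R/3$. Therefore
\begin{equation}\label{eq:ratio}
\frac{\|g\|}{\lambda\|q\|}\ge\frac{Q}{6\kappa}\ge\frac{\delta^2}{6}.
\end{equation}
Let $s=\min\{1/\lambda,\|q\|/\|g\|\}$. Because $\cL$ is $\lambda$-smooth, the function $\cL(\cdot)+\|\cdot-(w+sg)\|^2/(2s)$ is convex, and its gradient vanishes at $w$. By Claim~\ref{cl:prox} with $F=\tL$, the vector $sg$ is horizontal at $w$, and its image $q'$ satisfies $\|q'-s\tilde g\|\le C\omega s\|g\|$. The vector $-v$ is also horizontal at $w$, with image $-q$. By~\eqref{eq:ratio}, $\delta^2/6\le\|q'\|/\|q\|\le\sqrt2$. So Claim~\ref{cl:scales} applies with $K=O(\log(1/\delta))$ and gives
\[
|\ip{g}{v}-\ip{\tilde g}{q}|\le C\omega\|g\|\|q\|.
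\]
Combine this with~\eqref{eq:upstairs} and Young's inequality, using $\alpha R^2/12\le\cL(w)/4$ and $\omega^2/\alpha\le Q/\lambda$. For an absolute constant $C_1\ge1$ we obtain
\begin{equation}\label{eq:drift}
\ip{g}{v/\tau}\ge\tfrac12\cL(w)-C\omega R\|g\|\ge\tfrac14\cL(w)-\frac{C_1Q}{\lambda}\|g\|^2 .
\end{equation}

Finally, put $\Lambda=2C_1Q/\lambda$ and $W=V+\Lambda\cL$. Since $0\le V\le D\circ\Phi$ and $Q\le2\kappa$,
\begin{equation}\label{eq:compare}
\cL/\lambda\le W\le C\cL/\alpha .
\end{equation}
The $\tell_i$ are smooth and non-negative, so $\|\nabla\ell_i(w)\|^2\le2\|\nabla\tell_i(\Phi(w))\|^2\le4\beta\ell_i(w)$. The mini-batch gradient $G$ at $w$ thus has mean $g$ and satisfies $\E\|G\|^2\le4\beta\cL(w)/m+\|g\|^2$. By~\eqref{eq:semiconcave}, \eqref{eq:drift} and the smoothness of $\cL$,
\[
\E\,W(w-\eta G)\le W(w)-\eta\Big(\tfrac14\cL(w)+\tfrac\Lambda2\|g\|^2\Big)+\eta^2\Lambda\lambda\Big(\frac{4\beta}{m}\cL(w)+\|g\|^2\Big).
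\]
For $\eta\le c\,\eta_\nu(m)$ the right side is at most $W(w)-\eta\cL(w)/8\le(1-c\alpha\eta)W(w)$. If $R=0$, then $G=0$ and $W(w)=0$, so the same contraction holds. Iterating and using~\eqref{eq:compare} completes the proof.
\end{proof}

\section{Slow Convergence under Near-Identity Transformations}\label{sec:schedules}

In this section we show that the factor $\kappa\delta^2$ cannot be avoided by scheduling. The example is a long valley with ridges on its walls. The floor is unobstructed, but SGD can stay near the floor only by using many samples.

The following conventions are shared with Section~\ref{sec:lower}. We fix a non-decreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. We put $\mu=c_0\lambda$ for a small absolute constant $c_0\le1/16$. Whenever $\mu$ is used, $\kappa$ is large enough that $\alpha\le\mu/3$. There are $n=2N$ examples, with $N\ge\beta/\mu$, indexed by pairs $(i,\sigma)\in\{1,\dots,N\}\times\{\pm1\}$. A run is \emph{fresh} if no value of $i$ is drawn twice. Under uniform sampling, with or without replacement, the first $M$ draws are fresh with probability at least $1-M^2/N$.

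\begin{theorem}\label{thm:schedules}
Suppose $\kappa\delta\ge C$. For every sufficiently large $N$ there are a problem in $\cP_0$, with quadratic $\tell_{i,\sigma}$ and $\beta$-smooth $\ell_{i,\sigma}$, and a point $w_0$ with $\cL(w_0)>0$, such that the following holds. Consider any fresh run of~\eqref{eq:sgd} from $w_0$ with arbitrary step sizes $\eta_t\in(0,4/\lambda]$ and batch sizes $m_t\ge1$. If the run reaches a loss below $\cL(w_0)/4$, then
\[
\sum_t m_t\ge c\,\frac{\beta}{\alpha}\,\kappa\delta^2
\qquad\text{and}\qquad
\min_t\frac{\eta_t}{m_t}\le\frac{C}{\beta\kappa\delta^2}.
\]
\end{theorem}

The statement holds run by run, so it covers adaptive choices of $\eta_t$ and $m_t$. For $\kappa\delta^2\ge1$, the first bound matches the rate of Theorem~\ref{thm:upper} with $m=1$ and $\nu=0$.

\begin{proof}
Let $w=(x,y,z)\in\re\times\re^N\times\re^N$ and $r=\|z-y\|$. Put $\gamma=\beta/4$ and $\epsilon=c_1\delta\le1/8$, with $c_1$ a small absolute constant. Define
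\begin{align*}
\tell_{i,\sigma}(w)&=\tfrac12\big(\sqrt\alpha\,x-\sigma\sqrt\gamma\,y_i\big)^2+\tfrac\mu2\|y\|^2+\tfrac\mu2\|z-y\|^2,\\
\Phi(w)&=\big(x,\;y,\;y+f(x,r)(z-y)\big),\qquad f(x,r)=\sqrt{1+2\epsilon\cos(x)\,\chi(r-1)/r^2},
\end{align*}
with $f=1$ for $r\le1$. Each $\tell_{i,\sigma}$ is $\beta/2$-smooth, and $\alpha I\preceq\nabla^2\tL\preceq3\mu I$. Since $|f-1|+r\|\nabla f\|\le C\epsilon$, the map $\Phi$ has type $0$. Moreover,
\[
\ell_{i,\sigma}(w)=\tell_{i,\sigma}(w)+\mu\epsilon\cos(x)\,\chi(r-1).
\]
The last term has a Hessian of norm at most $C\epsilon\mu\le\mu$, so all the smoothness requirements hold.

Start at $w_0=(x_0,0,0)$ with $x_0=\mu\epsilon/(4\alpha)$. By hypothesis, $x_0$ and $\kappa$ exceed large absolute constants. We have $\cL(w)\ge\alpha x^2/2$, with equality at $w_0$. So there is a first time $T$ with $x_T<x_0/2$. Put $\tau_t=\mu\eta_t\le1$. The coordinates $y_i,z_i$ vanish until $i$ is drawn, and so in a fresh run
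\begin{equation}\label{eq:x}
x_{t+1}=x_t-\eta_t\alpha x_t+\tau_t\epsilon\sin(x_t)\,\chi(r_t-1).
\end{equation}
Before time $T$, the coordinate $x_t$ increases by at most $\epsilon$ per step and decreases whenever $\sin x_t\le0$. Hence $x_t\le x_0+2\pi+\epsilon\le2x_0$. It follows that $\eta_t\alpha x_t\le\tau_t\epsilon/2$ and $|x_{t+1}-x_t|\le2\epsilon\tau_t\le1/4$.

Call $t<T$ \emph{quiet} if $r_t<2$. Every point $x\in[x_0/2,x_0]$ with $\sin x\ge3/4$ is crossed by a decreasing step. That step has $\sin x_t\ge1/2$, so by~\eqref{eq:x} it is quiet. These points form a set of measure at least $cx_0$. Therefore
\begin{equation}\label{eq:quiet}
\sum_{t\text{ quiet}}\tau_t\ge\frac{cx_0}{2\epsilon}\ge c\kappa .
\end{equation}
Put $s_t=\sum_{j<t}\tau_j$ and $t_0=0$. Let $t_l$ be the first quiet time with $s_{t_l}\ge s_{t_{l-1}}+1/20$, for as long as one exists. The quiet times from one $t_l$ up to, but excluding, the next (or $T$) contribute at most $21/20$ to~\eqref{eq:quiet}. So there are at least $c\kappa$ times $t_l$ with $l\ge1$.

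Fix one of them, $t=t_l$. Let $t'$ be the largest index with $s_t-s_{t'}\ge1/20$, and put $I_l=\{t',\dots,t-1\}$. Since $t'\ge t_{l-1}$, these windows are disjoint. An example $(i,\sigma)$ drawn at time $j\in I_l$ sets $(y_i,z_i)=(\sigma A,0)$, where $A=\eta_j\sqrt{\alpha\gamma}\,x_j/m_j$. Each later step $j'$ multiplies this pair by
\[
I-\tau_{j'}\begin{pmatrix}1+b&-b\\-b&b\end{pmatrix},
\qquad b=1+\epsilon\cos(x_{j'})\frac{\chi'(r_{j'}-1)}{r_{j'}}\in[0,2],
\]
where $b=1$ if $r_{j'}\le1$. The displayed $2\times2$ matrix has norm at most $5$, and $\sum_{j<j'<t}\tau_{j'}<1/20$. So the product of these factors is within $e^{1/4}-1<0.3$ of the identity, and $|z_i-y_i|\ge A/2$ at time $t$. Summing over the examples drawn in the window gives
\[
4>r_t^2\ge\frac{\alpha\gamma x_0^2}{16\mu^2}\sum_{j\in I_l}\frac{\tau_j^2}{m_j},
\qquad\text{hence}\qquad
\sum_{j\in I_l}\frac{\tau_j^2}{m_j}\le\frac{C\alpha}{\beta\delta^2}.
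\]
Since $\sum_{j\in I_l}\tau_j\ge1/20$, some $j$ has $\tau_j/m_j\le C\alpha/(\beta\delta^2)$. This is the second assertion. By Cauchy--Schwarz we also have $\sum_{j\in I_l}m_j\ge c\beta\delta^2/\alpha$. Adding over the windows gives the first.
\end{proof}

\section{Optimality of the Step Size and Its Implications}\label{sec:lower}

It remains to show that the logarithms in~\eqref{eq:step} are necessary. The idea is that noise holds the iterates at a fixed distance from the floor of a valley, where the gradient points almost directly across the valley. A rotation by an angle of order $\omega$ then cancels its component along the valley.

\begin{theorem}\label{thm:lower}
Let $\nu\in\{0,1,2\}$, $m\ge1$ and $\eta\ge C\eta_\nu(m)$. For every $T$ there are a problem in $\cP_\nu$, with quadratic $\tell_i$, $\alpha$-strongly convex $\tL$ and $\Phi\in C^\infty$, and a point $w_0$ such that
\[
\E\,\cL(w_t)\ge\tfrac18\cL(w_0)>0\qquad\text{for all }t\le T.
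\]
The individual losses $\ell_i$ can also be taken $\beta$-smooth if $\nu=0$, or if $\nu=1$ and $\delta\kappa\omega^2\le c\beta/\lambda$.
\end{theorem}

\begin{proof}
Suppose first that $\eta\ge4/\lambda$ or $\eta\ge2m/\beta$. Let $\Phi$ be the identity on $\re$, $n=\lceil\beta/\lambda\rceil$ and $\tell_1(u)=\beta u^2/2$, with all other losses zero. The random curvature $H$ of a mini-batch has mean $h\in[\lambda/2,\lambda]$ and satisfies $\E H^2\ge\max\{h^2,\beta h/m\}$. So $\E(1-\eta H)^2\ge1$, and the expected loss never decreases.

In the remaining case $\eta\lambda<4$ and $\eta\beta/m<2$. The hypothesis then gives
\begin{equation}\label{eq:regime}
\eta\mu\le\tfrac14,\qquad\eta\ge\frac{C_2\,m}{\beta\kappa\omega^2},\qquad\kappa\omega^2\ge C_2/2,
\end{equation}
where the absolute constant $C_2$ can be made as large as we wish. We may also assume that $\delta$ is below a small absolute constant $\delta_0$. Indeed, replacing $\delta$ by $\min\{\delta,\delta_0\}$ shrinks the class and changes $\omega$ by a bounded factor.

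Choose $N$ so large that, with probability at least $1/2$, the first $T$ steps are fresh and avoid $i=1$. It suffices to show that $\cL(w_t)\ge\cL(w_0)/4$ on this event. For $\nu=0$ this is the second assertion of Theorem~\ref{thm:schedules}. For $\nu=1,2$ we make the loss exactly constant on this event.

\paragraph{Type 1: a spiral.}
On $\re\times\re^N$ take
\[
\tell_{i,\sigma}(x,y)=\tfrac12\big(\sqrt\alpha\,x-\sigma\sqrt\gamma\,y_i\big)^2+\tfrac\mu2\|y\|^2 .
\]
Put $\theta=\omega/12$, $x_0=\mu\tan(\theta)/\alpha$ and $\mu'=\mu/\cos\theta$, and define $\gamma>0$ by
\begin{equation}\label{eq:balance1}
(1-\eta\mu')^2+\eta^2\alpha\gamma x_0^2/m=1 .
\end{equation}
By~\eqref{eq:regime}, $\gamma\le Cm/(\eta\kappa\omega^2)\le\beta/4$. So each $\tell_{i,\sigma}$ is $\beta/2$-smooth, and $\alpha I\preceq\nabla^2\tL\preceq2\mu I$.

Let $\varphi=(\varphi_1,\varphi_2)$ be the map of the $(x,r)$-plane that rotates the circle of radius $\rho$ about $(x_0,1)$ clockwise by the angle
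\[
\vartheta(\rho)=\theta\,\chi\!\left(\frac{2\log(1/(2\rho))}{\log(1/\delta)}\right).
\]
This angle equals $\theta$ for $\rho\le\sqrt\delta/2$ and vanishes for $\rho\ge1/2$. It satisfies $\rho|\vartheta'|\le\delta/3$, $\rho\vartheta\le\delta/6$ and $\rho^2|\vartheta''|\le C\delta$. With $r=\|y\|$, define
\[
\Phi(x,y)=\big(\varphi_1(x,r),\ \varphi_2(x,r)\,y/r\big).
\]
This is the identity outside the region $\Omega=\{\rho\le1/2\}$, and it maps $\Omega$ to itself. On $\Omega$ we have $r\ge1/2$. The singular values of $J_\Phi$ are those of $J_\varphi$, which lie within $\rho|\vartheta'|$ of $1$, together with $\varphi_2/r$, which lies within $2\rho\vartheta$ of $1$. So $\Phi$ has type $1$.

The map $\varphi-\mathrm{id}$ and its first two derivatives are $O(\sqrt\delta)$. The first two derivatives of $\|y\|$ and $y/\|y\|$ are $O(1)$ on $\Omega$. Hence $\|D^2\Phi\|\le C\sqrt\delta$. On $\Omega$ we also have $\|\nabla\tL\|\le C\mu$ and $\|\nabla\tell_{i,\sigma}\|\le C(\beta+\omega\sqrt{\beta\lambda\kappa})$. The chain rule gives
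\[
\|\nabla^2\cL\|\le3\mu+C\sqrt\delta\,\mu\le\lambda,
\qquad
\|\nabla^2\ell_{i,\sigma}\|\le\tfrac23\beta+C\beta\Big(\sqrt\delta+\sqrt{\delta\kappa\omega^2\lambda/\beta}\Big).
\]
This proves the smoothness assertions.

Now let $w=(x_0,y)$ with $\|y\|=1$ and $y_i=0$. Then $\Phi(w)=w$. The Jacobian $J_\Phi(w)$ rotates the plane spanned by $(1,0)$ and $(0,y)$, taking $(0,y)$ to $(\sin\theta,y\cos\theta)$, and fixes its orthogonal complement. Since $(\alpha x_0,\mu y)=\mu'(\sin\theta,y\cos\theta)$,
\[
\nabla\ell_{i,\sigma}(w)=\big(0,\ \mu'y-\sigma\sqrt{\alpha\gamma}\,x_0e_i\big).
\]
By~\eqref{eq:balance1}, a step with $m$ distinct such indices preserves both $x=x_0$ and $\|y\|=1$. The loss is constant on this sphere, so $w_0=(x_0,e_1)$ has the required property.

\paragraph{Type 2: a loop of tilts.}
The construction has four steps. One extra parameter $\zeta$ produces a rotation of order $\delta\log^2(1/\delta)$ in the plane of the $x$-axis and a prescribed vector $o$. Further parameters $z$ record the noise, so that $o$ can follow the iterate.

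Let $y=(y^0,y^1,\dots,y^T)\in\mathcal Y=\re\times(\re^N)^T$ and $u=(x,y)$. We regard $\mathcal Y$ as a subspace of the $u$-space and write $e_x$ for the unit vector along $x$. The convex losses depend on $u$ and on $p\in\re^N$:
\[
\tell_{i,\sigma}(u,p)=\tfrac12\big(\sqrt\alpha\,x-\sigma\sqrt\gamma\,p_i\big)^2+\tfrac\mu2\big(\|y\|^2+\|p\|^2\big).
\]
We will choose $\gamma\le\beta/4$, so that again these are $\beta$-smooth and $\alpha I\preceq\nabla^2\tL\preceq2\mu I$. The parameters are $w=(u,p,z,\zeta)$, with $z=(z^1,\dots,z^T)\in(\re^N)^T$ and $\zeta\in\re$. For small absolute constants $c_1,c_2$, put
\[
\epsilon=c_1\delta,\qquad K=\lfloor c_2\log(1/\delta)\rfloor\ge1,\qquad\theta=\epsilon K^2\in[c\,\omega,1].
\]

\smallskip\noindent\emph{Step 1: the loop.}
Given $o\in\mathcal Y$ with $\|o\|\le1$, let $s_0,\dots,s_{4K-1}$ consist of $K$ copies each of $e_x$, $o$, $-e_x$, $-o$, in this order. Put $V_j=\sum_{l<j}s_l$. Define linear maps $\psi_j(u,\xi)=M_ju+V_j\xi$, where $\xi\in\re$, by $M_0=0$ and $M_{j+1}=M_j-s_j(V_j+s_j/2)^T$. Induction, and summation along the four sides, give
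\begin{equation}\label{eq:loop}
M_j+M_j^T=-V_jV_j^T,\qquad V_{4K}=0,\qquad M_{4K}=K^2(e_xo^T-o\,e_x^T).
\end{equation}
Put $\xi_j=\xi-\ip{V_j}{u}$, $\varrho_j=\|(u,\xi_j)\|$, $R_j=5^{4K-j}$ and $\chi_j=\chi(2-\varrho_j/R_j)$. Define
\[
\psi(u,\xi;o)=\sum_{j<4K}\Gamma_j,\qquad
\Gamma_j=\chi_j\,(\psi_{j+1}-\psi_j)=\chi_j\,\big(\xi_j-\tfrac12\ip{s_j}{u}\big)s_j .
\]
Since $\varrho_j\le2\varrho_{j+1}$, we have $\chi_j=1$ near the support of $\chi_{j+1}$. So near every point $\psi=\psi_j+\Gamma_j$ for some $j$. Near any point with $\|u\|\le1$ and $\xi=0$, we have $\psi=\psi_{4K}$.

As a function of $(u,\xi_j)$, the term $\Gamma_j$ is supported in the ball of radius $2R_j$, with first derivatives $O(1)$ and second derivatives $O(1/R_j)$. Let $P$ and $b$ be its partial derivatives in these two variables. Then $\partial_u\psi=M_j+P-bV_j^T$ and $\partial_\xi\psi=V_j+b$. By~\eqref{eq:loop},
\begin{equation}\label{eq:strain}
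\partial_u\psi+(\partial_u\psi)^T+\partial_\xi\psi\,(\partial_\xi\psi)^T=P+P^T+bb^T=O(1),
\qquad
\|\partial_\xi^2\psi\|\le\frac{C}{1+\|u\|}.
\end{equation}
Also, $V_j$ is affine in $o$, with value and derivative $O(K)$, and $\psi$ is supported where $\|u\|+|\xi|\le CKR_0$. So this radius, $\psi$, and the first two derivatives of $\psi$ in $(u,\xi,o)$ are all bounded by some $B\le C^K$. We choose $c_2$ so that $B\le\delta^{-1/4}$.

\smallskip\noindent\emph{Step 2: the memory.}
Choose $a\in(0,1/2]$ and $r>0$ such that
\[
r^2=\frac{a}{e^{2a}-1},\qquad1-e^{-a}=\eta\mu',\qquad\text{where }\mu'=\mu(1+\theta^2r^2).
\]
This is possible by the intermediate value theorem, because $r^2\in[1/4,1/2]$ on this range of $a$ and $\eta\mu\le\eta\mu'\le3/8<1-e^{-1/2}$. Note that $a\le3\eta\mu$. With $A_s=\sum_{l\ge s}\|z^l\|^2$, define
\[
o(z)=\big(re^{-A_1},\ e^{-A_1}z^1,\ e^{-A_2}z^2,\ \dots,\ e^{-A_T}z^T\big)\in\mathcal Y .
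\]
Comparison with integrals gives $\|o(z)\|^2\le1/2$ and $\sum_se^{-A_s}\|z^s\|^2\le1$. The first two derivatives of $e^{-A_s}$ in any unit direction are at most $Ce^{-A_s/2}$ in absolute value. Hence the first two derivatives of $o$ are $O(1)$, uniformly in $N$ and $T$.

Put $X=\mu\theta r^2/\alpha$ and $x_0=X-\theta r^2/2$, and define $\gamma$ by
\begin{equation}\label{eq:balance2}
\eta^2\alpha\gamma X^2=m\,a\,(1+e^{-2a}).
\end{equation}
By~\eqref{eq:regime}, $\gamma\le Cm/(\eta\kappa\omega^2)\le\beta/4$.

Call $w$ a \emph{node of depth} $t\le T$ if $x=x_0$, $y=o(z)$, $p=0$, $\zeta=0$, each of $z^1,\dots,z^t$ has exactly $m$ non-zero entries, all equal to $\pm\sqrt{a/m}$, and the later blocks of $z$ vanish. There are finitely many nodes. Appending a block $z^{t+1}$ multiplies the old blocks of $o(z)$ by $e^{-a}$ and creates the new block $e^{-a}z^{t+1}$. Since $e^{-2a}(r^2+a)=r^2$, every node has $\|y\|=r$.

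\smallskip\noindent\emph{Step 3: cancelling the drift.}
Put $\bar u=(x-x_0,\,y-o(z)/2)$ and define
\[
\Phi_1(w)=\Big(u+\epsilon\,\psi\big(\bar u,\,\zeta/\sqrt\epsilon\,;\,o(z)\big),\ p\Big),\qquad\cL_1=\tL\circ\Phi_1 .
\]
The derivatives of the first component in $u$, $\zeta$ and $z$ are $I+\epsilon\partial_u\psi$, $\sqrt\epsilon\,\partial_\xi\psi$ and $O(\epsilon B)$, respectively. By~\eqref{eq:strain},
\[
J_{\Phi_1}J_{\Phi_1}^T=I+O(\epsilon+\epsilon^2B^2)=I+O(\epsilon).
\]
Only the first component has a second derivative. That derivative vanishes for $\|\bar u\|>B$, and by~\eqref{eq:strain} its norm is at most $C/(1+\|\bar u\|)+C\sqrt\epsilon B$. Since $\alpha|x_0|\le\mu$, we have $\|\nabla_u\tL(\Phi_1(w))\|\le C\mu(1+\|\bar u\|)$. Consequently
\[
\|\nabla^2\cL_1\|\le C\mu\,(1+\sqrt\epsilon B^2)\le C\mu .
\]
Near a node, \eqref{eq:loop} gives
\[
\Phi_1(w)=\Big(x+\theta\ip{o}{y}-\tfrac\theta2\|o\|^2,\ \ y-\theta(x-x_0)\,o,\ \ p\Big),\qquad o=o(z).
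\]
At the node this equals $(X,y,0)$, and the derivatives in $z$ and $\zeta$ vanish. So $\cL_1=\frac\alpha2X^2+\frac\mu2r^2$ at every node. The gradient of $\tell_{i,\sigma}\circ\Phi_1$ there has $x$-component $\alpha X-\mu\theta r^2=0$ and $y$-component $(\mu+\alpha X\theta)y=\mu'y$. Writing $e_i[p]$ for the $i$th unit vector of the block $p$, and similarly for other blocks, we have at every node
\begin{equation}\label{eq:nodegrad}
\nabla(\tell_{i,\sigma}\circ\Phi_1)=\mu'y-\sigma\sqrt{\alpha\gamma}\,X\,e_i[p],\qquad\nabla\cL_1=\mu'y .
\end{equation}

\smallskip\noindent\emph{Step 4: recording the noise.}
Take disjoint closed balls of a small radius $\rho_*$ around the nodes. For a node $w_*$ of depth $t<T$, put
\[
f_i=\frac{e^{-a}e_i[y^{t+1}]+e_i[z^{t+1}]}{\sqrt{1+e^{-2a}}}.
\]
The $N$ planes spanned by $f_i$ and $e_i[p]$ are mutually orthogonal. Let $\mathcal E$ be their sum. Let $U(\vartheta)$ fix $\mathcal E^\perp$ and rotate each plane by $\vartheta$, with $U(\pi/2)f_i=e_i[p]$. In the ball around $w_*$, define
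\[
\Theta(w)=w_*+U\Big(\tfrac\pi2\,\chi\big(\epsilon\log(\rho_*/\rho)\big)\Big)(w-w_*),\qquad\rho=\|w-w_*\|,
\]
and let $\Theta$ be the identity elsewhere. This map is smooth and preserves $\rho$. The singular values of its Jacobian are $1+O(\epsilon)$, and $J_\Theta(w_*)=U(\pi/2)$. So $\Phi=\Phi_1\circ\Theta$ has type $2$ if $c_1$ is small.

The second derivative of $\Theta$ is $O(\epsilon/\rho)$ and takes values in $\mathcal E$. Since $y^{t+1}=0$ at $w_*$, equation~\eqref{eq:nodegrad} shows that $\nabla\cL_1(w_*)\perp\mathcal E$. The projection of $\nabla\cL_1(\Theta(w))$ onto $\mathcal E$ therefore has norm at most $C\mu\rho$. By the chain rule, $\cL=\cL_1\circ\Theta$ is $C\mu$-smooth, with $C$ independent of $c_0$. It is thus $\lambda$-smooth if $c_0$ is small.

At $w_*$ we now have $\nabla\ell_{i,\sigma}=\mu'y-\sigma\sqrt{\alpha\gamma}\,Xf_i$. By~\eqref{eq:balance2}, a step with examples $(i_j,\sigma_j)$, where the $i_j$ are distinct, multiplies the old blocks of $y$ by $1-\eta\mu'=e^{-a}$ and sets
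\[
z^{t+1}=\sqrt{a/m}\,\sum_{j=1}^m\sigma_je_{i_j},\qquad y^{t+1}=e^{-a}z^{t+1}.
\]
Nothing else changes, so the new point is a node of depth $t+1$. Started at the node of depth zero, a fresh run therefore has constant loss for $T$ steps.
\end{proof}

Call a step size \emph{safe} for a class of problems if the supremum of $\E\,\cL(w_t)/\cL(w_0)$, over the class and over all $w_0$ with $\cL(w_0)>0$, tends to zero as $t\to\infty$. We can now state the answer to the question in the introduction.

\begin{corollary}
For each $\nu\in\{0,1,2\}$ and every $m$, the supremum of the safe step sizes for $\cP_\nu$ lies between $c\,\eta_\nu(m)$ and $C\eta_\nu(m)$. In particular, fix $m$ and $\beta/\lambda$, and let $\delta$ depend on $\kappa\to\infty$. Then a step size of order $1/\beta$ remains safe if and only if
\[
\delta=O\!\left(\frac{1}{\sqrt\kappa\,\log^{\nu}\kappa}\right),
\]
where the constant may be any number independent of $\kappa$. For $\nu\le1$ this threshold is unchanged if every $\ell_i$ is also required to be $\beta$-smooth.
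\end{corollary}

\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. The displayed condition is equivalent to boundedness of $\kappa\omega_\nu^2$, which gives the second. The last statement is immediate for $\nu=0$. For $\nu=1$, apply Theorem~\ref{thm:lower} with $\min\{\delta,\kappa^{-2/5}\}$ in place of $\delta$. If $\kappa\omega_1^2$ was unbounded it remains so, while $\delta\kappa\omega_1^2\to0$.
\end{proof}

\end{document}
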